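# Exact Omni-truthful Peer Prediction With Two Joint Tasks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-task peer prediction rewards agents for unverifiable reports by comparing their answers on shared tasks. Zhang and Schoenebeck asked for mechanisms that withstand *task-dependent* strategies, in which a report may depend on all of an agent's signals. When the prior is unknown, their solution is approximate and needs many shared tasks. Kong later proved that no mechanism with a fixed number of tasks gives exact incentives for all priors.

We show that exact incentives are possible if agents are not told in advance when their work ends. We give a minimal, detail-free mechanism in which **only two tasks are shared**. For every prior on finite signal spaces, truth-telling maximizes every agent's expected payment over all task-dependent strategy profiles, even if the agents pool their signals. Without pooling, every profile that discards relevant information pays strictly less. A second mechanism has the same guarantees with payments in $[0,1]$ and more shared tasks.

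We also prove matching limits for mechanisms that work for all priors. One shared task is not enough. With two, the truthful payment must be the $\chi^2$ mutual information, up to scale and shift. The payments and the number of shared tasks cannot both be bounded.

**KEYWORDS:** Information elicitation, task-dependent strategies, strong truthfulness

## 1 INTRODUCTION

A designer who collects labels, grades or ratings often has nothing to check them against except other agents' answers. Multi-task peer prediction therefore assigns some tasks to several agents and pays for statistical dependence between their reports. Ideally the mechanism is *minimal* (it asks only for signals) and *detail-free* (it knows nothing about the prior). Truth-telling should also be its best-paid outcome, and strictly better than any way of discarding information.

Most guarantees of this kind assume that an agent applies one fixed rule to each task separately. Zhang and Schoenebeck [13] removed this assumption and called the resulting guarantees *omni-truthful*. Their matching agreement (MA) mechanism makes truth-telling a best-paid profile, using one *joint* task, answered by both agents, and one *disjoint* task, answered by only one. It needs knowledge of the prior. The detail-free version has error $\epsilon$ and failure probability $\delta$, and uses $O(d^3\log(1/\delta)/\epsilon^2)$ joint tasks when there are $d$ signals.

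There is a real obstacle to removing the error. Consider the prior

$$J=\frac1{18}\begin{pmatrix}3&1&2\\1&3&2\\2&2&2\end{pmatrix},\tag{1}$$

under which each signal induces a different belief about the peer. Because $J$ is singular, any mechanism with a fixed number of tasks that is truthful for all $3\times3$ priors pays an agent the same at $J$ for the truth as for a constant report [7]. This leads to our question:

*Can a minimal, detail-free mechanism make truth-telling exactly the best-paid task-dependent profile for every prior? If so, how many joint tasks does it need?*

The second part matters because joint tasks are the overhead of peer prediction: on them, the designer buys an answer to the same question more than once.

### 1.1 Our Contributions

The answer is yes, and the number is two. We introduce the *ledger framework*, in which agents answer tasks in sequence without knowing which are joint or which is the last (section 3). It yields the following results.

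**Two joint tasks.** The two-joint-task (TJ) mechanism is *strongly omni-truthful* for every prior, any number of agents and any finite signal spaces. Agents who pool their signals cannot beat truth-telling either. The expected number of tasks per agent is a constant that the designer can set below four. At the prior (1), truth-telling earns $1/9$ and constant reporting earns at most $0$. — section 4

**Bounded payments.** The bounded ledger (BL) mechanisms have the same incentive guarantees with payments in $[0,1]$. Under truth-telling they use finitely many tasks in expectation. — section 5

**Necessity.** Two joint tasks are necessary, and with two the truthful payment of TJ is the only possible one, up to scale and shift. Bounded payments require an unbounded number of joint tasks. The stopping time has to be hidden. — section 6

**Discussion:** Our mechanisms do not learn a scoring function. Their guarantees come from an identity: the expected payment is a constant that the agents cannot influence, minus a sum of squares that vanishes under truth-telling. The identity holds for arbitrary report sequences, so it covers arbitrary strategies.

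Exactness has costs. The payments of TJ are unbounded and can be negative, although their variance under truth-telling is finite. BL need not stop if the agents lie. As in [13], tasks are i.i.d. and agents cannot recognize a task except through its signal.

### 1.2 Related Works

Dasgupta and Ghosh [3] introduced multi-task peer prediction for binary signals. The correlated agreement mechanism [12], the $f$-mutual information framework [8] and the $\Phi$-pairing mechanism [11] handle larger signal spaces. With an unknown prior and finitely many tasks, their guarantees are approximate and concern task-independent strategies. From these works and [13] we take the idea of contrasting reports on the same task with reports on different tasks. The $\chi^2$ mutual information is one of the measures in [8].

Kong's determinant mutual information (DMI) mechanism [5] is exact with $2d$ joint tasks, but gives no incentive at singular priors. The same limitation applies to its generalizations [6], and Kong [7] proves it unavoidable for a fixed number of tasks. Frongillo [4] shows that under DMI, truth-telling is a best response among task-dependent strategies when the peers are task-independent. He also shows that informed truthfulness fails under joint deviations when agents see the tasks in a common order.

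The closest works use a random number of samples. Aznag et al. [1] estimate a strictly monotone measure, based on the quadratic score, with under three samples in expectation. Robertson [10] estimates the $\chi^2$ and Shannon mutual informations by waiting for reports to coincide. Both assume a fixed reporting channel, under which an unbiased estimator suffices. A task-dependent agent can react to the progress of such an estimator, and our ledger is designed for that case. Stopping at random and reweighting is a standard device in unbiased estimation [9]. Our uniqueness proof adapts the invariance argument of Chentsov [2].

## 2 MODEL

There are $m\ge2$ agents. Agent $i$ has a finite signal space $\Sigma_i$ and a finite report space $\Lambda_i\supseteq\Sigma_i$. The usual case is $\Lambda_i=\Sigma_i$. Let $\Sigma=\prod_i\Sigma_i$ and $\Lambda=\prod_i\Lambda_i$.

Tasks are i.i.d., and the signals of a task follow an unknown prior $J$ on $\Sigma$. Its marginals $M^{(i)}$ have full support without loss of generality. Write

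$$M(s)=\prod_iM^{(i)}(s_i),\qquad K(s)=\frac{J(s)}{M(s)},\qquad \chi^2(J)=\sum_sM(s)K(s)^2-1.$$

A *joint* task is given to all agents, and a *disjoint* task to one. Agent $i$ faces a sequence of tasks with signals $\boldsymbol S_i=(S_{i,1},S_{i,2},\dots)$. She reports on them in order until she is told to stop, and gets no other feedback. Her behavior is thus described by the sequence $\boldsymbol R_i$ that she would report if never stopped. We let it depend on her entire infinite signal sequence, which covers any amount of looking ahead.

**Definition 2.1.** A *(task-dependent) strategy profile* $C$ consists of measurable maps $\boldsymbol R_i=C_i(\boldsymbol S_i,\omega)$. Here $\omega$ is a shared random seed, independent of the signals and of the mechanism's randomness. In a *communicating profile*, each $\boldsymbol R_i$ may depend on $(\boldsymbol S_1,\dots,\boldsymbol S_m,\omega)$.

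The truth-telling profile is denoted by $\tau$. A strategy is *uninformative* if it ignores $\boldsymbol S_i$. It is *task-independent* if it passes each signal independently through one fixed channel, using private randomness.

### 2.1 Mechanism Design Goals

Our mechanisms pay all agents the same amount. Let $U(C)$ be its expectation.

Signals $a,a'\in\Sigma_i$ are *equivalent* if they induce the same posterior on the other agents' signals, that is, if $K(a,\cdot)=K(a',\cdot)$. A prior is *stochastically relevant* if no two distinct signals of any agent are equivalent.

**Definition 2.2.** A strategy is *lossless* if, almost surely, any two tasks that receive the same report carry equivalent signals.

**Definition 2.3.** A mechanism is *strongly omni-truthful* at $J$ if $U(C)\le U(\tau)$ for every strategy profile $C$, with strict inequality unless every $C_i$ is lossless. It is *collusion-proof* at $J$ if $U(C)\le U(\tau)$ also for every communicating profile.

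Suppose $J$ is stochastically relevant and $\Lambda_i=\Sigma_i$. Every signal eventually appears, so a lossless strategy applies a single, possibly random, permutation to all tasks. Definition 2.3 therefore extends the usual strong truthfulness to task-dependent strategies.

It also implies the *informed omni-truthfulness* of [13], which requires strictness whenever some agent is uninformative. An uninformative agent uses some report at infinitely many positions, chosen independently of her signals. She is thus not lossless, unless her signal is independent of the other agents' signals.

## 3 THE LEDGER FRAMEWORK

We begin with the intuition. Suppose each round $t$ of tasks carries an unknown number $\theta_t$, determined by its signals. Suppose also that the mechanism can pay $\theta_j\theta_k$ in expectation for distinct rounds $j$ and $k$. If it pairs up rounds with identical reports, it can pay

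$$\sum_{\text{pairs}}2\theta_j\theta_k=\sum_t\theta_t^2-\sum_{\text{pairs}}(\theta_j-\theta_k)^2.$$

The agents cannot affect the first term on the right, and truth-telling makes the second zero.

The difficulty is a round with no partner, since the agents may gain by lying to give it one. Waiting for a partner does not immediately help. Rounds need summable weights $v_t$, so all later occurrences of a rare report together may weigh less than the first. However, cancellation inside a square involves the amplitudes $\sqrt{v_t}$, and these can have an infinite sum. Many light rounds can then cancel one heavy round exactly.

### 3.1 The Task Schedule

Tasks are organized in rounds $t=1,2,\dots$, each with a secret bit $B_t$. If $B_t=1$, the agents receive one fresh joint task. If $B_t=0$, each receives a fresh disjoint task. Let $X_t\in\Sigma$ and $Z_t\in\Lambda$ be the signals and reports of round $t$. Thus $X_t\sim J$ if $B_t=1$, and $X_t\sim M$ if $B_t=0$. We call $Z_t$ the *label* of the round.

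Rounds 1 and 2 are hidden in a short prefix. Draw $L\ge2$ with $\Pr(L=n)=2^{1-n}$, and give each agent $L-2$ extra disjoint tasks. Each agent first sees these and her tasks of rounds 1 and 2, in an independent uniformly random order. Rounds $3,4,\dots$ follow in order. Let $\Pi$ denote $L$ together with the orders. The prefix is needed only for strictness.

Whatever $\Pi$ and the bits are, the sequence $\boldsymbol S_i$ is i.i.d. with law $M^{(i)}$.

### 3.2 The Ledger

Fix positive weights with

$$\sum_tv_t=1,\qquad v_1=v_2,\qquad v_t=\Theta\big((t\log t)^{-2}\big)\ \text{ as }t\to\infty.\tag{2}$$

These satisfy $\sum_ttv_t<\infty$ and $\sum_t\sqrt{v_t}=\infty$.

The ledger reads labels $z_1,z_2,\dots$ and keeps at most one open *account* per label. An account is named after the round that opens it. The entry of round $t$ in account $\ell$ is $c_{\ell,t}$, which is zero unless set below.

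> **The ledger, in round $t$.**
>
> 1. If label $z_t$ has an open account $\ell$, let $a_t$ be the smaller of its debt and $\sqrt{v_t}$. Set $c_{\ell,t}=-a_t$, reduce the debt by $a_t$, and close the account if the debt reaches zero. If there is no such account, let $a_t=0$.
> 2. If $a_t<\sqrt{v_t}$, open account $t$ for label $z_t$, with debt $c_{t,t}=\sqrt{v_t-a_t^2}$.

All rounds with entries in one account have the same label, and the entries of a closed account sum to zero. By construction,

$$\sum_\ell c_{\ell,t}^2=v_t,\qquad\sum_t|c_{\ell,t}|\le2\sqrt{v_\ell}.\tag{3}$$

For $j<k$, define

$$D_{j,k}=-2\sum_\ell c_{\ell,j}c_{\ell,k}.$$

This depends only on $z_1,\dots,z_k$. At most one term is nonzero, namely that of the account which round $k$ repays. For a bounded real sequence $\theta$, define

$$\mathrm{Loss}(z,\theta)=\sum_\ell\Big(\sum_tc_{\ell,t}\theta_t\Big)^2\ \ge0.$$

**Lemma 3.1.** *For every label sequence $z$ and bounded sequence $\theta$, we have $\sum_{j<k}|D_{j,k}|\le4$ and*

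$$\sum_{j<k}D_{j,k}\theta_j\theta_k=\sum_tv_t\theta_t^2-\mathrm{Loss}(z,\theta).\tag{4}$$

*If every account closes and $\theta_t$ is a function of $z_t$, the loss is zero. If $z_1=z_2$, the loss is at least $v_1(\theta_1-\theta_2)^2$.*

*Proof.* By eq. (3), each account satisfies

$$2\sum_{j<k}|c_{\ell,j}c_{\ell,k}|\le\Big(\sum_t|c_{\ell,t}|\Big)^2\le4v_\ell.\tag{5}$$

Summing over $\ell$ gives the first claim and shows that all the series converge absolutely. Now expand the squares in the loss. The diagonal terms sum to $\sum_tv_t\theta_t^2$ by eq. (3), and the remaining terms sum to $-\sum_{j<k}D_{j,k}\theta_j\theta_k$. This is eq. (4).

A closed account on which $\theta$ is constant contributes zero to the loss. If $z_1=z_2$, then since $v_1=v_2$, account 1 consists exactly of the entries $\sqrt{v_1}$ and $-\sqrt{v_1}$ in rounds 1 and 2. □

The next lemma shows that under truth-telling every account closes. Its proof is in appendix A.

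**Lemma 3.2.** *Suppose the labels are i.i.d. on a finite set. There is a random variable $H$, all of whose moments are finite, such that every account $\ell$ is closed by round $\max(2\ell,H)$.*

### 3.3 Discarding Information Causes a Loss

**Lemma 3.3.** *Let the bits $B_t$ be i.i.d. with mean $q\in[0,1)$, and let $\theta_t=\psi(K(X_t))$ for an injective function $\psi$. Under any strategy profile in which some strategy is not lossless, $\mathbb E[\mathrm{Loss}(Z,\theta)]>0$.*

*Proof.* Suppose $C_i$ is not lossless. Then there are inequivalent signals $a,a'$ and positions $u\ne u'$ such that the event

$$\mathcal A=\{S_{i,u}=a,\ S_{i,u'}=a',\ R_{i,u}=R_{i,u'}\}$$

has probability $\delta>0$. Choose $b=(b_h)_{h\ne i}$ with $K(a,b)\ne K(a',b)$. Choose $n\ge\max(u,u')$ so large that, for each $h\ne i$, the signal $b_h$ appears more than $|\Lambda_h|$ times among agent $h$'s first $n$ signals with probability above $1-\delta/m$.

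Condition on $\{L=n,\ B_1=B_2=0\}$, an event of positive probability. This does not change the law of any single pair $(\boldsymbol S_h,\omega)$. By the union bound and the pigeonhole principle, the following has positive probability: $\mathcal A$ occurs, and every $h\ne i$ has two positions among her first $n$ with signal $b_h$ and equal reports.

Under the conditioning, all tasks in the prefix are disjoint. The random orders are therefore independent of $(\boldsymbol S_1,\dots,\boldsymbol S_m,\omega)$. With probability $(n(n-1))^{-m}$, they put rounds 1 and 2 at the two chosen positions of every agent. Then $Z_1=Z_2$, while $X_1=(a,b)$ and $X_2=(a',b)$. Hence $\theta_1\ne\theta_2$, and the loss is positive by Lemma 3.1. □

## 4 THE TWO-JOINT-TASK MECHANISM

It remains to pay $\theta_j\theta_k$ without knowing $\theta$. Making a round joint multiplies the probability of its signals by $K$. So making rounds $j$ and $k$ joint multiplies any payment, in expectation, by $K(X_j)K(X_k)$.

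> **MECHANISM 1: The two-joint-task (TJ) mechanism.**
>
> 1. Secretly draw rounds $j<k$ with probability $w_{j,k}=v_{k-1}/(k-1)$.
> 2. Make rounds $j$ and $k$ joint and all others disjoint. Collect reports through round $k$, then stop.
> 3. Run the ledger on $Z_1,\dots,Z_k$ and pay every agent $D_{j,k}/w_{j,k}-1$.

Let $\mathbb E_0$ denote expectation in the reference experiment where every round is disjoint, and write $K_t=K(X_t)$.

**Theorem 4.1.** *For every prior $J$ and every profile $C$, communicating or not, the payment of TJ is integrable and*

$$U(C)=\chi^2(J)-\mathbb E_0\big[\mathrm{Loss}(Z,(K_t)_t)\big].\tag{6}$$

*Moreover:*

1. *TJ is strongly omni-truthful and collusion-proof at every prior, and $U(\tau)=\chi^2(J)$.*
2. *In a strategy profile where all agents but at most one are uninformative, $U(C)\le0$.*
3. *Exactly two tasks are joint, and each agent answers $2+\sum_ttv_t$ tasks in expectation.*

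*Proof.* Given $(j,k)$, the joint law of $\Pi$, $\omega$ and all signals has density $K_jK_k$ with respect to the reference experiment. The labels are the same function of these variables in both experiments, because the agents do not observe $(j,k)$. Hence

$$U(C)+1=\sum_{j<k}w_{j,k}\,\mathbb E_0\Big[\frac{D_{j,k}}{w_{j,k}}K_jK_k\Big]=\mathbb E_0\Big[\sum_{j<k}D_{j,k}K_jK_k\Big].$$

With $|D_{j,k}|$ in place of $D_{j,k}$, this expression is at most $4\max_sK(s)^2$. That proves integrability and justifies exchanging the sum and the expectation. Since $\mathbb E_0[K_t^2]=1+\chi^2(J)$ and $\sum_tv_t=1$, eq. (4) gives eq. (6).

The loss is nonnegative, so $U(C)\le\chi^2(J)$ for every profile. Under truth-telling, $Z_t=X_t$. In the reference experiment the labels are then i.i.d., so every account closes almost surely by Lemma 3.2. Also $K_t$ is a function of $Z_t$, so the loss is zero. Strictness follows from Lemma 3.3 with $q=0$. This proves part 1.

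For part 2, suppose all agents other than $i$ are uninformative. In the reference experiment, condition on $(\Pi,\omega,\boldsymbol S_i)$, which determines all labels. The $K_t$ are conditionally independent, and each has mean

$$\sum_{s_{-i}}\frac{J(s_i,s_{-i})}{M^{(i)}(s_i)}=1.$$

Thus $U(C)=\mathbb E_0[\sum_{j<k}D_{j,k}]-1$, which is at most zero by eq. (4) with $\theta\equiv1$.

For part 3, each agent answers $k+L-2$ tasks, where $\mathbb E[k]=1+\sum_ttv_t$ and $\mathbb E[L]=3$. □

Putting almost all the weight on $v_1$ and $v_2$ makes the expected workload less than four tasks. Spreading it over the first $n$ rounds instead collects about $n/2$ answers per agent on average, still with only two joint tasks.

The payment divides by small probabilities, but it keeps a second moment. The proof is in appendix B.

**Proposition 4.2.** *Under truth-telling, the payment of TJ has finite variance at every prior.*

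We also recover the dominant truthfulness of [5], in the stronger form studied in [4].

**Corollary 4.3.** *If all agents other than $i$ use task-independent strategies, truth-telling is a best response for $i$ among all task-dependent strategies.*

*Proof.* The situation is identical to one in which the other agents are truthful and the prior is the law of $i$'s signal and their reports. Apply Theorem 4.1 to that prior. □

## 5 MECHANISMS WITH BOUNDED PAYMENTS

To bound the payments, we let the secret bits play the role of ground truth. Each round is joint with probability $q$, and $\theta_t$ measures how far its signals move the posterior of $B_t$. The mechanism audits one random account.

> **MECHANISM 2: The bounded ledger (BL) mechanism, with parameter $q\in(0,1)$.**
>
> 1. Secretly draw i.i.d. bits $B_t$ with mean $q$, and an independent index $\ell$ with probability $v_\ell$.
> 2. Collect reports and run the ledger. Stop after the first round $t\ge\max(\ell,2)$ at whose end account $\ell$ is not open.
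> 3. Pay every agent $\frac12+\frac18W$, where
> $$W=-\frac2{v_\ell}\sum_{j<k}c_{\ell,j}c_{\ell,k}(B_j-q)(B_k-q).$$
>
> If the mechanism never stops, the payment is zero.

Define

$$I_q(J)=q^2(1-q)^2\sum_s\frac{(J(s)-M(s))^2}{qJ(s)+(1-q)M(s)}.$$

**Theorem 5.1.** *For every $q\in(0,1)$, the payments of BL lie in $[0,1]$. Moreover:*

1. *BL is strongly omni-truthful and collusion-proof at every prior, and $U(\tau)=\frac12+\frac18I_q(J)$.*
2. *In a strategy profile where all agents but at most one are uninformative, $U(C)\le\frac12$.*
3. *Under truth-telling, the expected number of tasks is finite. Under any profile, BL runs past round $n\ge2$ with probability at most $\sum_{t>n}v_t+|\Lambda|\max_tv_t$.*

*Proof.* By eq. (5), the series defining $W$ converges absolutely and $|W|\le4$, even if the account never closes. So the payment lies in $[0,1]$. It is always at most $\frac12+\frac18W$, with equality when the mechanism stops.

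Condition on $\Pi$, $\omega$ and all signals. This determines all labels, even for a communicating profile. The pairs $(B_t,X_t)$ are i.i.d., so the bits remain independent. By Bayes' rule, the conditional mean of $B_t-q$ is

$$\theta_t=\frac{qK_t}{qK_t+1-q}-q=\frac{q(1-q)(K_t-1)}{qK_t+1-q}.$$

This is strictly increasing in $K_t$. Since $X_t\sim qJ+(1-q)M$, we have $\mathbb E[\theta_t^2]=I_q(J)$. Averaging over $\ell$ and applying eq. (4) gives

$$\mathbb E[W]=\mathbb E\Big[\sum_{j<k}D_{j,k}\theta_j\theta_k\Big]=I_q(J)-\mathbb E[\mathrm{Loss}(Z,\theta)].$$

Under truth-telling the labels are i.i.d. By Lemmas 3.1 and 3.2, the mechanism then stops almost surely and the loss is zero. Lemma 3.3 gives strictness. This proves part 1.

In part 2, the labels are a function of $(\Pi,\omega,\boldsymbol S_i)$ for a single agent $i$. They are therefore independent of the bits, and $\mathbb E[W]=0$.

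For part 3, Lemma 3.2 bounds the expected number of truthful rounds by $2\sum_\ell\ell v_\ell+\mathbb E[H]<\infty$. Under any profile, running past round $n$ requires either that $\ell>n$ or that account $\ell$ is open after round $n$. At most $|\Lambda|$ accounts are open at that time, and $\ell$ is independent of the labels. □

For example, take $v_1=\dots=v_n=1/(n+1)$. For two agents with $d$ possible reports each, BL then finishes within $n$ rounds with probability at least $1-(d^2+1)/(n+1)$. This bound does not depend on the prior or on the strategies. Corollary 4.3 holds for BL with the same proof.

## 6 NECESSITY OF THE DESIGN

We now show that the main features of these mechanisms are forced. Take two agents, Alice and Bob.

We allow any adaptive mechanism. At each step, using its own randomness and the reports so far, it gives a fresh task to one agent, gives a task already answered by one agent to the other, or stops and pays. Its *overlap* is at most $r$ if at most $r$ tasks are ever answered by both. We assume that under truth-telling, at every prior, it stops almost surely and its payments are integrable.

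Call a mechanism *universal* if it accepts natural numbers as reports and, for all finite signal and report spaces and all priors:

- no task-independent profile pays Alice more than truth-telling; and
- when the signals are dependent, uninformative task-independent profiles pay her strictly less.

This is much weaker than Definition 2.3. TJ and BL are universal, since they only test reports for equality. Let $V(J)$ denote Alice's truthful expected payment.

**Theorem 6.1.**

1. *No universal mechanism has overlap at most one.*
2. *If a universal mechanism has overlap at most two, then $V(J)=V_0+\kappa\chi^2(J)$ for constants $V_0$ and $\kappa>0$.*
3. *No universal mechanism has both bounded overlap and bounded payments.*

*Proof.* Suppose $J'$ arises from $J$ by passing each agent's signal through a channel. Playing those channels under $J$ looks to the mechanism like truth-telling under $J'$, so

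$$V(J')\le V(J).\tag{7}$$

Every product prior arises in this way from every prior. Hence $V$ takes a single value $V_0$ on product priors, and $V\ge V_0$ everywhere. Universality requires $V(J)>V_0$ for dependent $J$. Also, $V$ is unchanged by permuting signals or by splitting a signal into random copies, since both operations are reversible.

Fix the marginals and write $J=M+\Delta$, where $\Delta$ lies in the space $\mathcal T$ of matrices with zero row and column sums. The probability of a finite transcript under $J$ equals its probability under $M$, times one factor $K(s)=1+\Delta(s)/M(s)$ for each joint task. With overlap at most $r$, it follows that $V(M+\Delta)$ is a polynomial of degree at most $r$ in $\Delta$.

The point $\Delta=0$ is an interior minimum, so this polynomial has no linear term. For $r=1$ it is therefore constant, which proves part 1.

For $r=2$ we get $V(M+\Delta)=V_0+Q_M(\Delta)$ with $Q_M$ a quadratic form. We identify it in three steps.

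*Uniform marginals.* Suppose both marginals are uniform on $n\ge2$ signals. Then $Q_M$ is invariant under row and column permutations. As a representation of $S_n\times S_n$, the space $\mathcal T$ is the tensor product of the two standard representations, so it is absolutely irreducible. By Schur's lemma it has only one invariant quadratic form up to scale. Thus $V-V_0=\kappa_n\chi^2$ on these priors.

*Rational marginals.* Splitting signals preserves both $V$ and $\chi^2$. Hence $\kappa_n=\kappa_{nn'}=\kappa_{n'}$, and we call the common value $\kappa$. Any prior with rational marginals can be split into one with uniform marginals on a common $n$. So $V-V_0=\kappa\chi^2$ on these priors too, and universality gives $\kappa>0$.

*All marginals.* Given $\epsilon\in(0,1)$, choose rational marginals $N^{(i)}$ with $N^{(i)}\ge(1-\epsilon)M^{(i)}$ and $M^{(i)}\ge(1-\epsilon)N^{(i)}$. Let $N$ be their product. Let agent $i$ keep her signal with probability $1-\epsilon$, and otherwise redraw it from $(N^{(i)}-(1-\epsilon)M^{(i)})/\epsilon$. These channels map $M+\Delta$ to $N+(1-\epsilon)^2\Delta$, and the same construction works from $N$ to $M$. Applying eq. (7) to small $\Delta$ and using homogeneity,

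$$(1-\epsilon)^4Q_N\le Q_M\le(1-\epsilon)^{-4}Q_N.$$

Letting $\epsilon\to0$ gives $Q_M(\Delta)=\kappa\sum_s\Delta(s)^2/M(s)=\kappa\chi^2(J)$. This proves part 2.

Part 3 is proved in appendix C. □

Finally, a random number of tasks does not help unless it is hidden. This follows from a theorem of Kong [7, Theorem 3.5 and Corollary 3.6]: *if a polynomial $F$ on $3\times2$ joint distributions vanishes on product distributions, and $F(TJ)\le F(J)$ for all $J$ and all column-stochastic $3\times3$ matrices $T$, then $F\equiv0$.*

**Proposition 6.2.** *Suppose a mechanism announces a possibly random bound on the number of tasks before any report is made. If truth-telling is an equilibrium at every $3\times2$ prior, then against a truthful Bob, Alice earns as much from a constant report as from the truth.*

*Proof.* Given the announcement $n$, Alice's truthful expected payment $V_n(J)$ is a polynomial. She can deviate on this announcement alone, so $V_n(TJ)\le V_n(J)$ for every channel $T$. Let $T_0$ be a constant report and put $F(J)=V_n(J)-V_n(T_0J)$. Since $T_0T=T_0$, we have $F(TJ)\le F(J)$. If $J$ is a product, Alice can turn each of $J$ and $T_0J$ into the other, so $F(J)=0$. By Kong's theorem, $F\equiv0$. □

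## 7 CONCLUSION AND FUTURE WORK

Once the stopping time is hidden, one minimal, detail-free mechanism makes truth-telling exactly the best-paid behavior for every finite prior, against all task-dependent deviations. Two joint tasks are necessary and sufficient, and at that overlap the $\chi^2$ mutual information is the only possible truthful payment. With more overlap, the payments can be bounded.

Two questions remain. First, our bounds on the variance of TJ and on the expected duration of BL grow very quickly as signals become rare. What are the optimal bounds? Second, Theorem 6.1 settles overlaps one and two. Which information measures can be paid, with these guarantees, using $r\ge3$ joint tasks?

## A PROOF OF LEMMA 3.2

*Proof.* Here $\log$ is to base 2. By eq. (2), there are constants $\alpha,\beta>0$ with

$$\frac{\alpha}{t\log t}\le\sqrt{v_t}\le\frac{\beta}{t\log t}\qquad(t\ge2).$$

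Let $p$ be the smallest positive probability of a label, and let $t_0=\lceil8\beta/(p\alpha)\rceil$. Let $G$ be the least integer $G\ge t_0$ such that, for all $t\ge G$, every label of positive probability occurs at least $pt/2$ times in the rounds $(t,2t]$. By Hoeffding's inequality and a union bound,

$$\Pr(G>n)\le\frac1p\sum_{t\ge n}e^{-p^2t/2}\qquad(n\ge t_0).$$

So all moments of $G$ are finite.

Let $t\ge G$, and consider an account that is opened by round $t$ and is still open after round $2t$. Every round $u\in(t,2t]$ with its label has repaid the full amount $\sqrt{v_u}$. These repayments total at least

$$\frac{pt}2\cdot\frac{\alpha}{2t\log(2t)}=\frac{p\alpha}{4\log(2t)}.\tag{8}$$

*Accounts $\ell\ge G$.* At $t=\ell$, the amount (8) is at least

$$\frac{p\alpha}{8\log\ell}\ge\frac{\beta}{\ell\log\ell}\ge\sqrt{v_\ell}.$$

This covers the initial debt, so the account is closed by round $2\ell$.

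*Accounts $\ell<G$.* Let $g=\lceil\log G\rceil$, and fix an integer $A$ with $\frac{p\alpha}4\ln(A/2)\ge1$. Suppose the account is still open after round $2^{Ag}$. Applying (8) at $t=2^g,2^{g+1},\dots,2^{Ag-1}$, its repayments total at least

$$\frac{p\alpha}4\sum_{x=g}^{Ag-1}\frac1{x+1}\ge\frac{p\alpha}4\ln\frac{Ag+1}{g+1}\ge1.$$

Its initial debt is at most one, a contradiction. So it is closed by round $2^{Ag}\le(2G)^A$.

The lemma follows with $H=(2G)^A$. □

## B PROOF OF PROPOSITION 4.2

*Proof.* By the change of measure in Theorem 4.1,

$$\mathbb E\big[(D_{j,k}/w_{j,k})^2\big]\le\max_sK(s)^2\cdot\mathbb E_0\Big[\sum_{j<k}\frac{D_{j,k}^2}{w_{j,k}}\Big].$$

Each nonzero $D_{j,k}$ comes from a single account. By eq. (5), the squares of those coming from account $\ell$ sum to at most $16v_\ell^2$. By Lemma 3.2, they all have $k\le\max(2\ell,H)$. Since $1/w_{j,k}=O(k^3\log^2k)$,

$$\sum_{j<k}\frac{D_{j,k}^2}{w_{j,k}}\le O(1)\sum_\ell v_\ell^2\big(\ell^3\log^2(2\ell)+H^4\big).$$

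The right side has finite expectation, because $v_\ell^2\ell^3\log^2(2\ell)=O(1/(\ell\log^2\ell))$ and $\mathbb E_0[H^4]<\infty$. □

## C PROOF OF THEOREM 6.1, PART 3

*Proof.* Suppose the overlap is at most $r$ and, after rescaling, the payments lie in $[0,1]$. Let $J^*$ be the prior under which both agents see the same fair bit.

For even $n$, let each agent independently split each of her two signals into $n/2$ equally likely copies. Then rename Alice's and Bob's $n$ signals by independent uniformly random permutations $\pi_1$ and $\pi_2$. For every choice of permutations, the resulting prior has value $V(J^*)$. We compare the truthful transcript, averaged over the permutations, with the transcript under the uniform product prior.

In both experiments, the first answer to a fresh task is uniform and independent of the past. Now consider a step that makes a task joint, say with Bob answering second. Call a report *old* if Bob gave it on an earlier joint task. There are fewer than $r$ old reports.

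In the first experiment, condition on the transcript, on $\pi_1$, and on the values of $\pi_2^{-1}$ at the old reports. The likelihood of the transcript depends on $\pi_2$ only through these values, so the rest of $\pi_2$ is still uniform. Bob's signal before renaming is uniform on a set of size $n/2$, determined by Alice's signal. His report is therefore old with probability at most $2r/n$, and is otherwise uniform on the reports that are not old. The same statement holds in the second experiment.

At each such step, the two conditional laws are thus within total variation distance $2r/n$. There are at most $r$ such steps, so

$$V(J^*)-V_0\le 2r^2/n.$$

Letting $n\to\infty$ gives $V(J^*)=V_0$, which contradicts universality. □
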